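# TOTAL DUAL INTEGRALITY FOR $b$-MATCHINGS WITH JUMP M-CONVEX EDGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edges of a $b$-matching problem are replaced by arbitrary integer-valued M-convex functions on finite jump systems of constant parity. One family of blossom inequalities is shown to give an exact linear program, whose dual has an integral optimal solution with laminar support. A Fenchel-type duality theorem for these functions follows. No other function with a finite domain of constant parity can be admitted as an edge. An optimal solution can be found in polynomial time when the functions are given by tables or by a suitable minimization oracle.

**1. Introduction.** Edmonds [5] described the convex hull of the $b$-matchings of a graph by blossom inequalities. When an inequality is written for every set of nodes, the system is totally dual integral (TDI) in the sense of Edmonds and Giles [6]; see Cunningham and Marsh [3] and Pulleyblank [17]. Cook [2] determined which of these inequalities are needed. Behind this work lies the question of which features of a graph are responsible for an integral min-max theorem of this kind.

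The degree sequences of the subgraphs of a graph form a jump system (Bouchet and Cunningham [1]). The least cost of realizing a degree sequence is an M-convex function on that system (Murota [16]). When the coordinate sum is constant, M-convex functions satisfy an integral duality theorem with linear prices [15]. When only the parity of the sum is constant, linear prices fail already for matchings in a triangle. Lovász [14] studied min-max formulas for membership in a jump system.

This paper shows that the exchange axiom alone is enough. Each edge may be any integer-valued M-convex function on a finite jump system of constant parity, in any number of coordinates. No representation by a graph or a matrix is assumed. The blossom inequalities then give the optimum, with integral laminar dual variables (Theorem 5). For two functions this is a duality theorem in which the prices are linear apart from laminar terms $\lfloor x(S)/2\rfloor$ (Theorem 6). Among functions with finite domains of constant parity, the exchange axiom is also necessary (Theorem 7). An optimal solution can be computed in polynomial time from tables, or from an oracle for each single edge (Theorem 8). This remains true when every node has a list of allowed degrees with gaps of length at most one (Theorem 10).

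The closest earlier work concerns $0,1$ vectors. Kazda, Kolmogorov, and Rolínek [11] gave a blossom algorithm for unweighted problems with even delta-matroid constraints, and asked for a min-max formula. Weighted systems of that kind are used in recent work on triangle-free 2-matchings [22]. Iwata and Kobayashi [9] solved weighted parity for linear matroids.

Two things are not done here. Edges whose domains are arbitrary jump systems of mixed parity are not covered, and the system of inequalities is not claimed to be minimal.

**2. Jump M-convex functions.** Let $V$ be a finite nonempty set. For $x\in\mathbb R^V$ and $S\subseteq V$, write $x(S)$ for the sum of the $x_v$ with $v\in S$. The incidence vector of $S$ is $\chi_S$. For an integer $t$, let
$$\langle t\rangle=t-2\lfloor t/2\rfloor\in\{0,1\}.$$

Every function $f:\mathbb Z^V\to\mathbb Q\cup\{\infty\}$ in this paper has a finite nonempty domain $\operatorname{dom}f=\{x:f(x)<\infty\}$. A *step* from $x$ toward $z$ is a vector $s=\pm\chi_v$ with $\|x+s-z\|_1<\|x-z\|_1$. The function $f$ is *jump M-convex* if, for all $x,z\in\operatorname{dom}f$ and every step $s$ from $x$ toward $z$, there is a step $t$ from $x+s$ toward $z$ with
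$$f(x+s+t)+f(z-s-t)\le f(x)+f(z).\tag{2.1}$$
The parity of $x(V)$ is then constant on $\operatorname{dom}f$.

A jump M-convex function whose domain consists of $0,1$ vectors will be called a *valuation* and regarded as a function on sets. These are the valuated delta-matroids of Dress and Wenzel [4], up to sign.

Property (2.1) is plainly preserved by translation, reflection of coordinates, addition of an affine function, restriction to a box, and direct sums. Two further operations will be used.

THEOREM 1 (Kobayashi, Murota, and Tanaka [12]). *If $f$ and $h$ are jump M-convex, then so is their convolution $z\mapsto\min_x\{f(x)+h(z-x)\}$. For a partition $\mathscr P$ of $V$, so is the aggregation $z\mapsto\min\{f(x):x(P)=z_P\text{ for all }P\in\mathscr P\}$.*

The next theorem is the description of valuations by the edges of their regular subdivisions. It is needed only for Theorem 7.

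THEOREM 2 (see Rincón [18]). *Let $f$ be a function on sets, all members of whose domain have the same parity. If $f$ is not a valuation, then there is a rational vector $\lambda$ such that $f(X)-\lambda(X)$ has exactly two minimizers, and they differ in at least four elements.*

LEMMA 1. *Let $f$ be jump M-convex and let $\mathscr P$ be a partition of $V$. Then*
$$g(Q)=\min\{f(x):x(P)\text{ is odd exactly for }P\in Q\}\qquad(Q\subseteq\mathscr P)$$
*is a valuation.*

*Proof.* Aggregate $f$, convolve with the zero function on the vectors with even coordinates in a large box, and restrict to $0,1$ vectors. □

The next lemma is an integral form of the Jensen inequality on a parity class, which Liu [13] derived from Theorem 1. A proof is included for completeness.

LEMMA 2. *Let $\varphi$ be integer-valued and jump M-convex, and let $b\in\operatorname{dom}\varphi$. There is $y^0\in(\frac12\mathbb Z)^V$ such that*
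$$\varphi(z)\ge\varphi(b)+y^0\cdot(z-b)\quad\text{whenever }z\equiv b\pmod 2.$$

*Proof.* Fix $v$. By (2.1), the function $t\mapsto\varphi(b+2t\chi_v)$ is convex. So there is an integer $p_v$ with $\varphi(b+2t\chi_v)\ge\varphi(b)+p_vt$ for all $t$. For a large $R$, replace $\varphi$ by
$$x\mapsto\min_{|t|\le R}\{\varphi(x+2t\chi_v)-p_vt\}.$$
This function is integer-valued, is jump M-convex by Theorem 1, and has the same value at $b$. Treat the coordinates one after another in this way, and take $y^0=p/2$. □

**3. $b$-matchings.** The elements of $V$ are now called *nodes*. Let $J$ be a finite set of *edges*. Each edge $j$ carries an integer-valued function $f_j$ on $\mathbb Z^V$, which is jump M-convex except in Theorem 7.

For $b\in\mathbb Z^V$, a *perfect $b$-matching* is a choice of vectors $x_j\in\operatorname{dom}f_j$ with $\sum_jx_j=b$. Its cost is $\sum_jf_j(x_j)$. Let $\nu(b)$ be the least cost, or $\infty$ if there is no such choice. By Theorem 1, $\nu$ is jump M-convex.

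An ordinary edge $uv$ of capacity $c$ has domain $\{t(\chi_u+\chi_v):t=0,\dots,c\}$ and a cost that is convex in $t$. A loop has an interval of even multiples of $\chi_v$ as its domain. Upper bounds on degrees are turned into equations by slack edges to a new node carrying a loop. An edge may also be a valuated matroid, or the set of degree sequences of the subgraphs of a graph. The problems of [11] arise when the nodes are the variables and the edges are the constraints: one of the two occurrences of each variable is reflected, and $b=0$.

For $S\subseteq V$ and $F\subseteq J$, put
$$a^{S,F}_j(x)=\left\lfloor\frac{x(S)+\chi_F(j)}2\right\rfloor .$$
Every perfect $b$-matching satisfies the *blossom inequality*
$$\sum_ja_j^{S,F}(x_j)\le\left\lfloor\frac{b(S)+|F|}2\right\rfloor.\tag{3.1}$$
For ordinary edges of capacity one and $F=\varnothing$, the left side counts the chosen edges inside $S$. This is inequality (4.1) of [2].

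Consider the linear program in nonnegative variables $\mu_{j,x}$, for $j\in J$ and $x\in\operatorname{dom}f_j$:
$$\begin{aligned}\text{minimize }\ &\sum_{j,x}f_j(x)\mu_{j,x}\\ \text{subject to }\ &\sum_x\mu_{j,x}=1\quad\text{for every }j,\qquad\sum_{j,x}\mu_{j,x}\,x=b,\\ &\sum_{j,x}a_j^{S,F}(x)\mu_{j,x}\le\left\lfloor\frac{b(S)+|F|}2\right\rfloor\quad\text{for all }S,F.\end{aligned}\tag{3.2}$$
Its integral solutions are the perfect $b$-matchings. Its dual is to maximize, over $y\in\mathbb R^V$ and $Y\ge0$,
$$L(y,Y)=y\cdot b-\sum_{S,F}Y_{S,F}\left\lfloor\frac{b(S)+|F|}2\right\rfloor+\sum_j\min_x\Big\{f_j(x)-y\cdot x+\sum_{S,F}Y_{S,F}\,a_j^{S,F}(x)\Big\}.\tag{3.3}$$
The minima in (3.3) are the remaining dual variables, and they are integral when $y$ and $Y$ are. Weak duality gives $L(y,Y)\le\nu(b)$.

A dual solution is *laminar* if any two sets $S$ in the support of $Y$ are disjoint or nested, and each of them occurs with only one $F$. Such a solution uses fewer than $2|V|$ nonempty sets.

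Pairs with $b(S)+|F|$ even give redundant inequalities. Like the even sets in [2], they are kept for the sake of dual integrality.

**4. Near perfect selections.** The main work is done modulo 2. The plan follows the treatment of $T$-joins by Seymour [20] and Sebő [19]: a single dual solution is constructed that is optimal for every position of one deficient node. Such canonical duals for matchings also appear in [7]. The shrinking operation goes back to Edmonds, and a different one for even delta-matroids is used in [11].

A *parity problem* consists of valuations $g_j$ $(j\in J)$ on the subsets of $V$, together with a set $T\subseteq V$. A pair $(j,v)\in J\times V$ is a *port at* $v$. A *selection* is a set $X$ of ports such that $X_j=\{v:(j,v)\in X\}$ lies in $\operatorname{dom}g_j$ for every $j$. Its cost is $g(X)=\sum_jg_j(X_j)$.

A node $v$ is *deficient* if the number of ports of $X$ at $v$ differs in parity from $\chi_T(v)$. Let $D(X)$ be the set of deficient nodes. If $D(X)=\{w\}$, then $X$ is a *$w$-selection*.

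The parity of $|D(X)|$ does not depend on $X$, and the problem is *odd* if this number is odd. The problem is *padded* if there is a connected graph on $V$ such that, for each adjacent pair $u,v$, at least two of the $g_j$ have domain $\{\varnothing,\{u,v\}\}$. Throughout this section the problem is odd and padded. Hence $w$-selections exist for every $w$. Let $\pi(w)$ be their least cost, and let $m=\min_w\pi(w)$.

For $R\subseteq V$, the *$R$-view* of $X$ consists of the ports of $X$ at nodes of $R$, together with the nodes of $D(X)-R$.

LEMMA 3. *Let $X,Z$ be selections and let $p\in X\triangle Z$ be a port at a node of $R$. Then the $R$-views of $X$ and $Z$ differ in an element $q\ne p$ with the following property. There are selections $X',Z'$ whose $R$-views differ from those of $X,Z$, respectively, exactly in $p$ and $q$, and*
$$g(X')+g(Z')\le g(X)+g(Z).$$

*Proof.* The function $g$ is a valuation on the ports. Partition the ports into singletons at the nodes of $R$ and one class for each other node. By Lemma 1, the least cost of a selection with a given $R$-view is a valuation of that view. Apply (2.1) to this valuation. □

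LEMMA 4. *Let $Z$ be an optimal $v$-selection, and let $\omega(X)$ be the number of ports at $v$ in $X\triangle Z$. Suppose $W$ is an optimal $w$-selection with $w\ne v$ and $\omega(W)\ge3$. Then there is an optimal $w$-selection with smaller $\omega$, and there is an optimal $v$-selection with $\omega\ge2$.*

*Proof.* Apply Lemma 3 to $W$ and $Z$ with $R=\{v\}$. If $q$ is a port, then $W'$ is a $w$-selection with $\omega(W')=\omega(W)-2$, and $Z'$ is a $v$-selection with $\omega(Z')=2$. If $q=w$, then $Z'$ is a $w$-selection with $\omega(Z')=1$, and $W'$ is a $v$-selection with $\omega(W')=\omega(W)-1$. In both cases the total cost is at most $\pi(v)+\pi(w)$, so both selections are optimal. □

A selection is *tight* if it has exactly one deficient node and has cost $m$. Two tight selections are *twins* if they have the same deficient node and differ in a port at that node.

Twins $Z^0$ and $Z^0\triangle B$ give rise to a *walk*, as follows. The set $B$ has an even number of ports at every node. Suppose that $Z^i$ and $Z^i\triangle B$ are twins with deficient node $u_i$. Choose a port $p_i=(j,u_i)\in B$, different from $q_i$ if $i>0$. Property (2.1) for $g_j$ supplies a second port $q_{i+1}=(j,u_{i+1})\in B$, with $u_{i+1}\ne u_i$. Put
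$$P_i=\{p_i,q_{i+1}\},\qquad Z^{i+1}=Z^i\triangle P_i .$$
Then $Z^{i+1}$ and $Z^{i+1}\triangle B$ are $u_{i+1}$-selections of total cost at most $2m$, so they are twins.

The walk stops at the first $l$ such that $u_l=u_k$ for some $k<l$. Since $l\ge k+2$, the selections $Z^k$ and $Z^l$ differ in $q_{k+1}$. Thus
$$Z^l\ne Z^k.\tag{4.1}$$

The walk is *closed* if $Z^l=Z^k\triangle B$. In that case $B=P_k\triangle\cdots\triangle P_{l-1}$. As $B$ has ports at $u_0$, it follows that $k=0$ and $p_0\ne q_l$. So the pairs $P_0,\dots,P_{l-1}$ of a closed walk partition $B$ and join $u_0,\dots,u_{l-1}$ in a cycle. Any two of the selections $Z^i$, $Z^i\triangle B$ then differ by a union of these pairs.

To *shrink* $S\subseteq V$, replace $S$ by one node $s$, apply Lemma 1 to each $g_j$, and put $s$ in $T$ when $|T\cap S|$ is odd. The new problem is odd and padded. Each selection $X$ has an image of no greater cost, and each new selection is the image of a selection of equal cost. The deficient nodes of the image are those of $D(X)-S$, together with $s$ when $|D(X)\cap S|$ is odd.

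LEMMA 5. *Let $B$ be minimal under inclusion among the symmetric differences of twins, and let $S$ be the set of nodes at which $B$ has ports. Then $|S|\ge2$ and $\pi=m$ on $S$. After $S$ is shrunk, $\pi(s)=m$ and all other values of $\pi$ are unchanged.*

*Proof.* Take a walk from twins $Z^0$, $Z^0\triangle B$. It has the following property:

(4.2) a tight $u_i$-selection that agrees with $Z^0$ outside $B$ is $Z^i$ or $Z^i\triangle B$.

Indeed, such a selection is a twin of one of the two, and by the minimality of $B$ it equals the other. By (4.1) and (4.2) the walk is closed. So $S=\{u_0,\dots,u_{l-1}\}$, which gives the first two assertions.

For rational $\eta>0$, let
$$\hat g(X)=g(X)+\eta\,|(X\triangle Z^0)-B|.$$
This adds an affine function, so Lemma 3 applies to $\hat g$. It suffices to prove the following two statements for every $\eta$:
$$\hat g(X)\ge m\quad\text{if }D(X)-S=\varnothing,\tag{4.3}$$
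$$\hat g(X)\ge\pi(w)\quad\text{if }D(X)-S=\{w\}.\tag{4.4}$$
They are proved in this order by the same argument.

Suppose the statement fails. Among the selections that it concerns, let $W$ minimize $\hat g$ and, subject to this, have the fewest deficient nodes. Then $W$ has at least two deficient nodes in $S$. Let $u_i$ be one of them. Choose $Z\in\{Z^i,Z^i\triangle B\}$ differing from $W$ in $p_i$. Apply Lemma 3 with $R=S$ and $p=p_i$, obtaining $q$, $W'$, and $Z'$.

If $q$ is not a port, then the statement is (4.4) and $q=w$. In that case $Z'$ is a $w$-selection and $D(W')\subseteq S$. By (4.3), $\hat g(W)+m\ge m+\pi(w)$, contrary to the choice of $W$.

So $q$ is a port. Then $W'$ has the same deficient nodes outside $S$ as $W$, whence $\hat g(W')\ge\hat g(W)$. Also $Z'$ has one deficient node, whence $\hat g(Z')\ge m$. Both inequalities must be equations. Therefore $Z'$ is tight and agrees with $Z^0$ outside $B$, so $Z'=Z\triangle\{p_i,q\}$. By (4.2), the set $\{p_i,q\}$ is a union of pairs of the walk, and hence it is $P_i$. Thus $W'$ is a minimizer with
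$$D(W')=D(W)\triangle\{u_i,u_{i+1}\}.$$

This step uses only that $W$ is a minimizer, so it can be repeated. It moves a deficient node around the cycle until it cancels against another one. That contradicts the choice of $W$. □

THEOREM 3. *Suppose that the $g_j$ are half-integer-valued, and that for some $\gamma\in(\frac12\mathbb Z)^V$,*
$$g(X)-\gamma(D(X))\in\mathbb Z\quad\text{for every selection }X.\tag{4.5}$$
*Then there is a list $\mathscr F$ of pairs $(S,F)$, with repetitions allowed, whose sets $S$ form a laminar family of nonempty proper subsets of $V$, such that each $|F|+|T\cap S|$ is odd and, for every $w\in V$,*
$$\pi(w)=\tfrac12\big|\{(S,F)\in\mathscr F:w\notin S\}\big|+\sum_j\min_{A\subseteq V}\Big\{g_j(A)-\tfrac12\sum_{(S,F)\in\mathscr F}\big\langle|A\cap S|+\chi_F(j)\big\rangle\Big\}.\tag{4.6}$$

*Proof.* The *excess* of a $w$-selection $X$ is $g(X)-\pi(w)$. By (4.5) it is a nonnegative integer. The proof is by induction on $|V|$, and then on the total excess of all selections with one deficient node. If $|V|=1$, there is only one selection and the empty list works. Let $|V|\ge2$.

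Suppose twins exist. Shrink the set $S$ of Lemma 5. Since $\gamma_u\equiv\pi(u)=m\pmod1$ for $u\in S$, condition (4.5) persists with $\gamma_s=m$. Take a list for the smaller problem and expand $s$ to $S$ in each of its sets. The minima in (4.6) are unchanged, by the definition of shrinking. Lemma 5 now gives (4.6).

Suppose there are no twins. Let $Z$ be a tight $v$-selection, and define $\omega$ as in Lemma 4. Every $v$-selection with $\omega=2$ costs at least $m+1$. It follows that
$$g(X)\ge m+\omega(X)/2\quad\text{for every }v\text{-selection }X.\tag{4.7}$$
To see this when $\omega(X)>0$, apply Lemma 3 to $X$ and $Z$ with $R=\{v\}$. It gives $v$-selections with $\omega(X')=\omega(X)-2$ and $\omega(Z')=2$. Hence $g(X)\ge g(X')+1$, and (4.7) follows by induction on $\omega(X)$.

Put $F=\{j:(j,v)\in Z\}$. Since $v$ is deficient, $|F|+|T\cap\{v\}|$ is odd. Define
$$g'_j(A)=g_j(A)-\tfrac12\big\langle|A\cap\{v\}|+\chi_F(j)\big\rangle .$$
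The change is affine, so the $g'_j$ are valuations, and $g'=g-\omega/2$. Condition (4.5) holds for $g'$ with $\gamma+\frac12\chi_{V-v}$.

By (4.7), $Z$ is still optimal, so $\pi'(v)=\pi(v)$. For $w\ne v$, every $w$-selection has odd $\omega$. By Lemma 4 for $g'$, some $g'$-optimal one has $\omega=1$. Hence $\pi'(w)=\pi(w)-\frac12$.

The excess of each selection $X$ with one deficient node therefore falls by $\lfloor\omega(X)/2\rfloor$. Switching two parallel padding edges at $v$ in $Z$ gives a $v$-selection with $\omega=2$, so the total excess falls. Take a list for $g'$ and add $(\{v\},F)$ to it. □

THEOREM 4. *In the list of Theorem 3, pairs with the same set $S$ have the same set $F$.*

*Proof.* Let $X$ be an optimal $w$-selection. For $(S,F)\in\mathscr F$, the sum $\sum_j\langle|X_j\cap S|+\chi_F(j)\rangle$ is odd when $w\notin S$. Substituting $A=X_j$ in (4.6) shows that the sum must be zero when $w\in S$. So $F=\{j:|X_j\cap S|\text{ is odd}\}$ for every pair with $w\in S$. □

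**5. Dual integrality and $b$-matchings.** The main theorem can now be proved.

THEOREM 5. *Let the $f_j$ be integer-valued jump M-convex functions with finite domains. If a perfect $b$-matching exists, there is an integral laminar dual solution with $L(y,Y)=\nu(b)$. In particular, (3.2) and its dual both have integral optimal solutions. If no perfect $b$-matching exists, $L$ is unbounded above on the integral laminar dual solutions.*

*Proof.* First note the following fact:

(5.1) deleting an edge $j$ with $f_j(0)=0$ from $J$ and from all the sets $F$ does not decrease $L(y,Y)$.

Indeed, the minimum for $j$ in (3.3) is at most $0$, and no term $\lfloor(b(S)+|F|)/2\rfloor$ increases.

Suppose $\nu(b)$ is finite, and fix $r\in V$. For each $w\ne r$, add two edges with value $0$ at $0$ and value $M$ at $\chi_r+\chi_w$. For a large integer $M$, this does not change $\nu(b)$. By (5.1) and weak duality, it suffices to treat the enlarged problem.

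Take $y^0$ from Lemma 2, applied to $\nu$. Define a parity problem by
$$g_j(A)=\min\{f_j(x)-y^0\cdot x:x\equiv\chi_A\ (\mathrm{mod}\ 2)\},\qquad T=\{v:b_v\text{ odd}\}\triangle\{r\}.$$
The $g_j$ are valuations by Lemma 1. The $r$-selections come from the choices with $\sum_jx_j\equiv b\pmod2$. So the problem is odd and padded, and Lemma 2 gives
$$\pi(r)=\nu(b)-y^0\cdot b .$$
Every selection satisfies $g(X)\equiv y^0(T)+y^0(D(X))\pmod1$. Since $|D(X)|$ is odd, (4.5) holds with $\gamma_v=y^0_v+y^0(T)$.

Let $\mathscr F$ be the list of Theorem 3. For a pair in it, $b(S)+|F|$ is odd exactly when $r\notin S$. Thus (4.6) for $w=r$ reads
$$\nu(b)=y^0\cdot b+\tfrac12\sum_{\mathscr F}\langle b(S)+|F|\rangle+\sum_j\min_x\Big\{f_j(x)-y^0\cdot x-\tfrac12\sum_{\mathscr F}\langle x(S)+\chi_F(j)\rangle\Big\}.\tag{5.2}$$

Put $y=y^0+\frac12\sum_{\mathscr F}\chi_S$. By (4.6), the number $\pi(w)+\frac12|\{(S,F)\in\mathscr F:w\in S\}|$ does not depend on $w$. Since $\pi(w)\equiv\gamma_w\pmod 1$, all coordinates of $y$ are congruent modulo $1$.

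If they are not integers, add $(V,F_0)$ to the list, where $F_0$ is the set of edges on whose domains $x(V)$ is odd. All the new terms in (5.2) vanish, and $y$ becomes integral.

Let $Y_{S,F}$ be the multiplicity of $(S,F)$ in the list. Substituting $\langle t\rangle=t-2\lfloor t/2\rfloor$ turns the right side of (5.2) into $L(y,Y)$. This solution is laminar by Theorems 3 and 4.

Now suppose $\nu(b)=\infty$. If $b(V)+|F_0|$ is odd, then $y=t\chi_V$ and $Y_{V,F_0}=2t$ give $L=t+\sum_j\min f_j$ for every $t\ge0$.

Otherwise add an edge with cost $M\|x\|_1$, whose domain consists of the vectors with even coordinate sum in a large box. This function satisfies (2.1) for any second step, because it is separable convex. The enlarged problem is feasible, with optimum at least $M+\sum_j\min f_j$. Apply the first part and (5.1), and let $M$ grow. □

A *laminar price* is a function
$$p(x)=y\cdot x+\sum_{S\in\mathscr L}w_S\lfloor x(S)/2\rfloor,$$
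where $\mathscr L$ is a laminar family and $y,w$ are integral, of arbitrary sign.

THEOREM 6. *If $f$ and $h$ are integer-valued jump M-convex functions with finite domains, then*
$$\min(f+h)=\sup_p\{\min(f-p)+\min(h+p)\},$$
*where $p$ ranges over the laminar prices. The supremum is attained when it is finite. In particular, if $f\ge-h$, then $f\ge p+c\ge-h$ for some laminar price $p$ and integer $c$.*

*Proof.* The right side is at most the left side. For the reverse inequality, apply Theorem 5 to $f_1=f$, $f_2(x)=h(-x)$, and $b=0$. Given an integral laminar $(y,Y)$, let
$$p(x)=y\cdot x-\sum Y_{S,F}\,a_1^{S,F}(x).$$
This is a laminar price, since $\lfloor(t+1)/2\rfloor=t-\lfloor t/2\rfloor$. The inequality $a_1^{S,F}(x)+a_2^{S,F}(-x)\le\lfloor|F|/2\rfloor$ gives
$$L(y,Y)\le\min(f-p)+\min(h+p).$$
For the last assertion, choose $p$ making this sum nonnegative and take $c=\min(f-p)$. □

Within constant parity, the class of edges in Theorem 5 cannot be enlarged.

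THEOREM 7. *Let $f$ be integer-valued, with a finite domain on which the coordinate sum has constant parity. Suppose $f$ is not jump M-convex. Then there is a feasible problem in which the value of (3.2) is less than $\nu(b)$. Its edges are four copies of a positive multiple of $f$, together with jump M-convex edges of linear cost, each on at most two nodes.*

*Proof.* Choose an integral vector $a$ and disjoint sets $E_v$ such that $0\le x_v-a_v\le|E_v|$ on $\operatorname{dom}f$. For $X\subseteq\bigcup E_v$, let $\hat f(X)$ be the value of $f$ at the vector with coordinates $a_v+|X\cap E_v|$. Since $f$ is a translate of an aggregation of $\hat f$, the function $\hat f$ is not a valuation.

Take $\lambda$ and the two minimizers $X^0,X^1$ from Theorem 2. After scaling $f$ and $\lambda$, it may be assumed that $\lambda$ is integral and that every other set exceeds the minimum $c$ of $\hat f-\lambda$ by at least $3$.

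Introduce a node $z$ and six nodes $\{i,k\}$, where $1\le i<k\le4$. For $i=1,\dots,4$, take a copy of $f$ on its own nodes, with $b_v=a_v$. For each $e\in E_v$ in that copy, add an edge with domain $\{0,\,-\chi_v+\sigma_e\chi_{n(e)}\}$, costing $-\lambda_e$ when used. Here $\sigma_e=-1$ for $e\in X^0-X^1$, and $\sigma_e=1$ otherwise. For three elements of $X^0\triangle X^1$, the nodes $n(e)$ are the three pairs containing $i$. For all other elements, $n(e)=z$.

Say that copy $i$ is in state $t_i\in\{0,1\}$ if the set of its used edges is $X^{t_i}$. Passing from state $0$ to state $1$ adds $1$ at each of its three pair nodes, and adds an odd number at $z$.

Join each $\{i,k\}$ to $z$ by an ordinary edge of capacity one and cost one, with value $s_{ik}$. Put a loop of cost zero at $z$, with a large range in both directions. Choose $b$ at the seven new nodes so that $t=0$, $s=1$, with the loop at $0$, is a perfect $b$-matching.

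When all copies are in state $0$ or $1$, the equations at the pair nodes are
$$t_i+t_k+s_{ik}=1 .$$
The equation at $z$ holds modulo $2$ whenever these do. At most one $t_i$ can be $1$, and using any other set in a copy costs at least $3$ more. Hence $\nu(b)=4c+3$.

Now give the value $1$ weight $\frac13$ for each of the ten variables $t_i,s_{ik}$, and let the loop balance $z$. This satisfies the equations of (3.2) and costs $4c+2$.

Given those equations, the inequality for $(S,F)$ is automatic when $b(S)+|F|$ is even. Otherwise it asks that the mean of $\sum_j\langle x_j(S)+\chi_F(j)\rangle$ be at least $1$. Each summand is $0$, $1$, $\xi$, or $1-\xi$, where $\xi$ is one of the ten variables. If the mean were less than $1$, the nonzero summands would be at most two of the form $\xi$, or one of the form $1-\xi$.

In either case, all summands vanish for some $t\in\{0,1\}^4$ with $s_{ik}=\langle1+t_i+t_k\rangle$. Such a choice has $\sum_jx_j\equiv b\pmod2$, so the sum is odd. This contradiction shows that the fractional solution is feasible. □

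**6. Finding an optimal $b$-matching.** Access to the values of the $f_j$ is not enough for a polynomial algorithm, since matroid parity is a special case [10].

An *edge oracle* for $j$ receives a rational $\alpha\ge0$, a rational vector $y$, and a laminar family $\mathscr L$ with rational weights $w_S$. It returns a minimizer $x\in\operatorname{dom}f_j$ of
$$\alpha f_j(x)+y\cdot x+\sum_{S\in\mathscr L}w_S\langle x(S)\rangle,\tag{6.1}$$
together with $f_j(x)$. A table of $f_j$ provides such an oracle. So does a direct calculation for an ordinary edge with linear cost and a capacity written in binary.

In the parity problems of this section, the nodes are the classes of a partition of the original node set. Up to a constant, each valuation arises by Lemma 1 and affine changes, and is the minimum of a function (6.1) under prescribed parities on the classes. Every member of $\mathscr L$ lies inside a class. This form is preserved by scaling, by affine changes, and by shrinking. A value of such a valuation is found by one oracle call with large weights on the classes.

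LEMMA 6. *Let an odd padded parity problem of this form have integral values and exactly one optimal $w$-selection for each $w$. Given a $w$-selection $Z_w$ for each $w$, it can be decided in polynomial time whether all of them are optimal.*

*Proof.* The test accepts when one node remains. Otherwise it performs the following phase. Number the ports $1,\dots,N$, let $K=4N$, and let $\omega_v(X)$ count the ports at $v$ in $X\triangle Z_v$.

(i) Replace $g(X)$ by $K^{N+1}g(X)+\sum_{h\in X}K^h$.

(ii) Reject unless $\omega_v(Z_w)=1$ whenever $v\ne w$.

(iii) A *candidate* is a selection $Z^*=Z_v\triangle\{(j,v),(j,u)\}$ with $u\ne v$ and $\omega_u(Z^*)=2$. It is a $u$-selection. Reject if there is no candidate. Otherwise choose one minimizing $t=(g(Z^*)+g(Z_u))/2$. Let $B=Z^*\triangle Z_u$, and let $S$ be the set of nodes at which $B$ has ports.

(iv) Replace $g$ by
$$g^t(X)=g(X)-\sum_v\max\{0,t-g(Z_v)\}\,(\omega_v(X)-1).$$
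This is an integral affine change, and $g^t(Z_w)=\max\{g(Z_w),t\}$.

(v) Shrink $S$. Reject unless the $Z_v$ with $v\in S$ have equal costs and every $Z_w$ has an image of the same cost. Continue with the images of $Z_u$ and of the $Z_w$ with $w\notin S$.

The set $B$ is nonempty and has an even number of ports on each edge, so $|S|\ge2$. There are thus fewer than $|V|$ phases. Each adds $O(N\log N)$ bits to the numbers involved.

*Acceptance is correct.* Suppose the selections passed to the next phase are optimal. By (v), all the $Z_w$ are optimal for $g^t$. By (ii), every $w$-selection $X$ has $\omega_v(X)\ge\omega_v(Z_w)$ for all $v$. So the $Z_w$ were optimal before (iv), and hence also before (i).

*Optimal selections are accepted.* Suppose each $Z_w$ is the unique optimal $w$-selection. It will be shown that the phase does not reject and that this property passes to the next phase. Step (i) preserves the property, and Lemma 4 shows that (ii) does not reject.

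For a $w$-selection $X\ne Z_w$, the difference $g^t(X)-g^t(Z_w)$ is continuous and nonincreasing in $t$, and is positive for small $t$. By padding, some such difference tends to $-\infty$. Let $\tau$ be the first value at which one of them vanishes. All the $Z_w$ are optimal for $g^\tau$, and moreover:

(6.2) a $g^\tau$-optimal $w$-selection with the same values $\omega_v$ as $Z_w$ equals $Z_w$.

From now on, tightness refers to $g^\tau$. A selection whose difference vanishes at $\tau$ has $\omega_v\ge2$ for some $v$ with $g(Z_v)<\tau$. Thus $m=\tau$, and $Z_v$ has a twin, either directly or by Lemma 4.

Take a walk starting at $Z_v$. If $Z^i=Z_{u_i}$, then by (6.2) the selection $Z^{i+1}$ is either $Z_{u_{i+1}}$ or a candidate. By (4.1), the first alternative cannot always occur. So some candidate is tight. Each candidate ties with its $Z_u$ exactly at the value assigned to it in (iii). Therefore $t=\tau$, and the chosen $Z^*$ is a twin of $Z_u$.

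Now take a walk from $Z_u$ and $Z^*$. For every $v$, the sum $\omega_v(Z^i)+\omega_v(Z^i\triangle B)$ is independent of $i$, so it equals $2$. Its terms are odd for $v\ne u_i$ and even for $v=u_i$. By (6.2), one of $Z^i$, $Z^i\triangle B$ is $Z_{u_i}$. By (4.1), the walk is closed. In particular,
$$S\subseteq U:=\{v:g(Z_v)\le\tau\}.$$

The purpose of (i) is to secure the following fact:

(6.3) if $w\in(V-S)\cup\{u\}$, $D(W)-S=D(Z_w)-S$, and $g^\tau(W)=g^\tau(Z_w)$, then $W\triangle Z_w$ is a union of pairs of this walk.

To prove it, put $k_v=\omega_v(W)-\omega_v(Z_w)$. For $v\notin S$, this number is even and nonnegative. Equality of the costs means that
$$2(g(W)-g(Z_w))=\sum_{v\in U}k_v\big(g(Z^*)+g(Z_u)-2g(Z_v)\big).$$
Read this equation modulo $K^{N+1}$. The total coefficient of each $K^h$ has absolute value at most $2+2N<K$, so each coefficient is zero. Hence
$$2(\chi_W-\chi_{Z_w})=\sum_{v\in U}k_vd_v,\qquad\text{where }d_v=\chi_{Z^*}+\chi_{Z_u}-2\chi_{Z_v}.$$

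For $v\in S$, the vector $d_v$ vanishes outside $B$. At any one port outside $B$, the nonzero entries of the other $d_v$ are all $2$ or all $-2$. For $v\in U-S$, the vector $d_v$ is nonzero at a port at $v$, since $\omega_v(Z_u)=1$. The entries on the left have absolute value at most $2$, so $k_v=0$ for $v\in U-S$.

For $v\in S$, the restriction of $d_v$ to a pair $P_i$ is plus or minus that of $d_u$. The right side therefore vanishes outside $B$, and on each pair it vanishes at both ports or at neither. This proves (6.3).

By (6.3), the difference of any twins is a nonempty union of pairs. It has an even number of ports at each node, so it is $B$. Lemma 5 applies, and shows that (v) does not reject and that the images are optimal.

Finally, any optimal selection of the shrunken problem is the image of some $W$ as in (6.3). Switching pairs $P_i$ does not alter an image. So the optimal selections are again unique. □

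LEMMA 7. *For a parity problem of the above form with integral values, the least cost of a selection without deficient nodes can be found in polynomial time.*

*Proof.* If the problem is odd, there is no such selection. Otherwise fix $r$ and replace $T$ by $T\triangle\{r\}$, so that $\pi(r)$ is sought.

For each $w\ne r$, add two edges with domain $\{\varnothing,\{r,w\}\}$, each costing a large integer $M$ when used. An optimal $r$-selection avoids them whenever this is possible. Call one edge of each such pair a *control edge*.

Number the ports of the other edges $1,\dots,N$. Multiply all costs by $2^{N+1}$, and add $2^h$ for the use of port $h$. The control edges form a spanning tree. So a $w$-selection is determined by its numbered ports, and these are determined by its cost modulo $2^{N+1}$.

First set the costs of the control edges to $0$. The optimal $Z_w$ are then obtained by minimizing every other valuation separately. The control costs will be raised to $\Lambda=2^{N+1}M$, one edge at a time.

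Let $\lambda$ be the cost of the current control edge. Then
$$\pi(w)=\min\{\alpha_w,\ \beta_w+\lambda\},$$
where $\alpha_w$ and $\beta_w$ are even integers, belonging to the selections that avoid and use that edge. For odd $\lambda$, and for $\lambda\in\{0,\Lambda\}$, optimal selections are unique. They are the same at $0$ as at $1$, and the same at $\Lambda-1$ as at $\Lambda$.

By binary search with Lemma 6, find the largest odd $\lambda<\Lambda$ at which all the current $Z_w$ remain optimal. If $\lambda<\Lambda-1$, each $w$ whose optimum changes at $\lambda+2$ has $\alpha_w=\beta_w+\lambda+1$. This number is the cost of $Z_w$ at $\lambda+1$, and its residue modulo $2^{N+1}$ identifies the new optimum.

Carry out this decoding for every $w$. Replace $Z_w$ whenever the result is a $w$-selection that is cheaper at $\lambda+2$. All the $Z_w$ are now optimal at $\lambda+2$. Each changes at most once per control edge, so $O(|V|^2)$ searches suffice. □

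THEOREM 8. *Let integer-valued jump M-convex functions $f_j$ be given by edge oracles. Let $C\ge2$ be a given integer bounding the absolute values of the entries of $b$, of the coordinates on each domain, and of the finite values of each $f_j$. A perfect $b$-matching of least cost can be found, or shown not to exist, in oracle time polynomial in $|V|$, $|J|$, and $\log C$.*

*Proof.* Let $Q$ be the convex hull of the points $(z,\theta)$ such that, for some choice of the $x_j$,
$$z=\sum_jx_j\equiv b\pmod2,\qquad\theta\ge\sum_jf_j(x_j).$$
Applying (3.1) with $z$ in place of $b$ shows that these points satisfy
$$\theta\ge L(y,Y)+\Big(y-\tfrac12\sum Y_{S,F}\chi_S\Big)\cdot(z-b)$$
for every dual solution. By Theorem 5,
$$\nu(b)=\min\{\theta:(b,\theta)\in Q\},$$
and this holds also when $\nu(b)=\infty$.

Lemma 7 decides whether $Q$ is empty. After denominators are cleared, it also computes the minimum of $y\cdot z+\alpha\theta$ over $Q$ for rational $y$ and $\alpha\ge0$. For $\alpha<0$, the minimum over a nonempty $Q$ is $-\infty$.

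Minimizers can be recovered from values. Number the original ports $1,\dots,N$ and put $R=2C+1$. Multiply an integral objective by $R^N$, and add $R^{h-1}(x_j(v)+C)$ for port $h=(j,v)$. The last $N$ digits of the optimal value in base $R$ list an optimal choice of the $x_j$.

Thus linear optimization over $Q$ takes polynomial time. The equivalence of optimization and separation [8] gives $\nu(b)$. The same perturbation, applied to the $f_j$, yields an optimal perfect $b$-matching. □

The degree equations can be relaxed by means of a recent reduction. A *parity interval* is a set of the form $\{a,a+2,\dots,a+2k\}$.

THEOREM 9 (Shao and Xu [21]). *Let $\varphi$ be a function on a finite jump system. Suppose that, whenever $x,z$ are the only minimizers of $\varphi$ plus an affine function in the box that they span, $\|x-z\|_1\le2$. Let $B_v$ $(v\in V)$ be finite lists of integers whose successive entries differ by at most two. Given a point of $\operatorname{dom}\varphi$ in the box spanned by the lists, $\varphi$ can be minimized over $\prod B_v$ by $O(|V|^2)$ minimizations over products of parity intervals and polynomially many further operations.*

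THEOREM 10. *Under the hypotheses of Theorem 8, let lists $B_v$ as in Theorem 9 be given explicitly. Then $\sum_jf_j(x_j)$ can be minimized subject to $\sum_jx_j\in\prod B_v$ in polynomial oracle time.*

*Proof.* The function $\nu$ satisfies (2.1), and hence it meets the hypothesis of Theorem 9.

To minimize $\nu$ over a product of parity intervals $I_v$, add for each $v$ an edge of cost zero with domain $\{-t\chi_v:t\in I_v\}$. Then apply Theorem 8 with $b=0$.

To find the initial point, add a node $z$ with a loop of large range in both directions. For each $v$, add an edge with domain $\{t(\chi_z-\chi_v):\min B_v\le t\le\max B_v\}$. Apply Theorem 8 with $b=0$ and with $b=\chi_z$. If both problems are infeasible, so is the given one. □
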